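# Seeing Through the Mirrors: Deep Neural Nets Learn K Oscillations from About √K Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that reflections allow deep neural networks to generalize far below the Nyquist rate. We study standard fully connected networks of unlimited width with absolute value activation, trained to global optimality with weight decay on 1-D data. The targets are compositions of reflections and smooth maps, such as frequency-modulated tones. If such a target oscillates $K$ times, every optimal network of depth about $\log_2K$ recovers it from $K^{1/2+o(1)}$ random samples, although almost no oscillation contains a sample. The exponent $1/2$ is sharp, and no learning rule improves it on frequency-modulated tones. Networks of constant depth, and ReLU networks of any depth, need $K^{1-o(1)}$ samples. The main tool is an entropy theorem: deep networks whose steepest slope is comparable to their weight norm have the entropy exponent of two-layer networks, with only polynomial dependence on depth. We also obtain rates faster than the Nyquist rate for parallel networks and for the Lasso model with reflection features.

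## 1 Introduction

A basic question about deep neural networks is whether depth helps them learn from fewer samples. Depth is known to help them represent oscillations, since each layer can fold its input once more [4, 15]. However, a wide network can fit a finite training set in many ways, and training need not select the one that folds. In this paper, we show that weight decay does select it, and we determine how many samples this takes.

Zeger, Wang, Mishkin, Ergen, Candès and Pilanci [19] showed that training narrow parallel networks on 1-D data is equivalent to a Lasso problem. For absolute value activation, the Lasso features have breakpoints at iterated reflections of the data. Zeger and Pilanci [18] extended this to higher dimensions. The conclusion of [19] conjectures that reflections act as a geometric prior that lets deep networks "generalize to the unseen." That paper leaves open how different optimal solutions generalize, and it names standard, fully connected networks as its eventual goal. We prove a quantitative form of the conjecture for every optimal standard network.

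The benchmark is the Nyquist rate: a general signal with $K$ oscillations requires on the order of $K$ samples. Minimum-norm two-layer ReLU networks behave like linear interpolation and attain this rate [6, 13]. Nakhleh and Nowak [10] recently showed that, under norm control, depth enlarges the univariate ReLU class by only a constant factor. Ongie and Parhi [11] developed the function spaces induced by weight decay in deep ReLU networks. Statistical benefits of depth at unlimited width are known in high dimensions [7, 12]. Random sampling is also known to beat the Nyquist rate for signals that are sparse in a prescribed basis [2].

Existing complexity bounds for wide networks do not reach below the Nyquist rate. A network with $K$ oscillations of unit height has norm at least of order $K$, so bounds of the form $\text{norm}/\sqrt N$ need $N\gtrsim K^2$ samples. The technique closest to ours is due to Golowich, Rakhlin and Shamir [5]. They observed that if the products of the Frobenius and operator norms are comparable, some layer is nearly of rank one (see also [16]). They treat the remaining layers as an arbitrary univariate Lipschitz function, and learning that class takes order $K$ samples. We show that the remaining layers are far simpler than this.

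Throughout, $x_1,\dots,x_N$ are independent and uniform on $[0,1]$, with $N\ge2$, and $y_n=f^*(x_n)$ for a *target* $f^*$. For a standard network $f(\cdot;\theta)$ with weight matrices $W_1,\dots,W_L$, the *training problem* is

$$\min_\theta\ \frac12\sum_{n=1}^N\big(f(x_n;\theta)-y_n\big)^2+\frac{\beta}{p}\sum_{l=1}^L\|W_l\|_F^p, \tag{1.1}$$

where $2\le p\le L$. The choice $p=2$ is weight decay, and $p=L$ is the penalty used in [19]. Biases are not penalized. When $\beta=0$, problem (1.1) means minimizing $\sum_l\|W_l\|_F^p$ subject to interpolation. A global minimizer is called an *optimal network*.

Section 2 defines the architectures, and Section 3 states the main results. Section 4 treats parallel networks and the Lasso model. Section 5 applies the theory to frequency-modulated signals. All proofs are in the appendices.

### 1.1 Contributions

- Optimal standard networks with absolute value activation learn mirror signals with $K$ oscillations at the sharp threshold $N=K^{1/2+o(1)}$ (Theorem 3.3).
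- Networks with one steep slope have metric entropy $\varepsilon^{-1/2-o(1)}$, with a factor that is polynomial in depth and independent of width (Theorem 3.4). Without any slope assumption, the exponent is still bounded away from the Lipschitz exponent $1$ (Corollary 3.5).
- Both depth and reflections are necessary. The square-root law requires depth $(1-o(1))\log_2K$, and it fails at every depth for ReLU (Theorem 3.7).
- Parallel networks, including the Lasso model of [19], beat the Nyquist rate for every target that they represent (Theorem 4.1).
- On frequency-modulated tones, deep networks attain the optimal sample exponent among all learning rules (Theorem 5.1).

### 1.2 Notation

Vector norms are Euclidean, and $\operatorname{Lip}(f)$ is the Lipschitz constant of $f$ on its domain. Networks are viewed as functions on $[0,1]$. We measure error by the metric

$$d(f,g)=\int_0^1\min\{1,|f(x)-g(x)|\}\,dx.$$

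The *entropy* $\mathcal H(\mathcal F,\varepsilon)$ is the logarithm of the least number of sup-norm balls of radius $\varepsilon$, with measurable centers, that cover $\mathcal F$. Doubling the radius lets us take the centers in $\mathcal F$. The letters $C,c$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

A *polygonal curve* $\gamma$ is a continuous, piecewise affine map on a compact interval, with finitely many pieces. If its successive velocities are $v_1,\dots,v_q$, its *slope variation* is

$$V(\gamma)=\|v_1\|+\sum_{i=1}^{q-1}\|v_{i+1}-v_i\|+\|v_q\|.$$

An *interpolant* of a function joins its values at finitely many knots, including the endpoints, by straight lines. For a continuous function $g$, let $V(g)$ be the supremum of $V$ over its interpolants. For $g\in C^2[s,t]$, the mean value theorem gives $V(g)\le|g'(s)|+\int_s^t|g''|+|g'(t)|$.

## 2 Neural net architectures

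The activation is $\sigma(t)=\max\{t,at\}$ with $-1\le a<1$, applied to each coordinate. It is the absolute value for $a=-1$ and ReLU for $a=0$. It is monotone exactly when $a\ge0$. We put $\mu=1+\max\{0,-a\}$, so that $\mu=1$ for monotone activations and $\mu=2$ for absolute value.

### 2.1 Standard networks

A *standard network* of depth $L\ge2$ is defined by

$$h_1=W_1x+b_1,\qquad h_l=W_l\,\sigma(h_{l-1})+b_l\quad(2\le l\le L),\qquad f(x;\theta)=h_L.$$

Here $h_l\in\mathbb R^{m_l}$ and $m_L=1$. The *widths* $m_1,\dots,m_{L-1}$ are finite but never bounded above. The *cost* is $R(\theta)=\prod_l\|W_l\|_F$, and $\operatorname{Lip}(f)\le R(\theta)$. By homogeneity, scale can be moved between layers without changing the function or its cost.

### 2.2 Parallel networks

A *parallel network* is a constant plus a finite sum of standard networks of depth $L$, called *units*. Its cost is the sum of their costs. After the layers are balanced, the penalty of [19] equals $\beta$ times this cost. A parallel network is *deep narrow* if every unit has all widths equal to one.

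## 3 Main results

### 3.1 Deep networks with absolute value activation

We first describe the targets. A *fold* is a map $t\mapsto|t-b|$. It identifies each point with its reflection about $b$.

**Definition 3.1 (mirror signals).** A *mirror signal* of length $r$ is a composition $f^*=g_r\circ\cdots\circ g_1$ on $[0,1]$. Each $g_i$ is either a fold, which has cost $1$, or a continuous function on a compact interval, which has cost $V(g_i)/2$. The cost of the signal is the product of these costs.

A mirror signal of cost $B$ is $B$-Lipschitz. The folds may be placed anywhere, and the other maps may warp the axis between them. In particular, mirror signals need not be periodic.

**Definition 3.2 (oscillation).** Divide $[0,1]$ into $K$ equal *cells*. The *oscillation* $\omega_K(f^*)$ is the infimum of $d(f^*,g)$ over all functions $g$, not necessarily continuous, that are affine on every cell.

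Section 5 shows that frequency-modulated tones with carrier frequency of order $K$ have length $\log_2K+O(1)$, cost $O(K)$, and oscillation bounded below.

**Theorem 3.3 (the square-root law).** *Let $\sigma(t)=|t|$, and fix $\alpha\in(0,1)$ and $\omega>0$. For each $K$, let $f^*:[0,1]\to[-1,1]$ be a mirror signal of length $r$ and cost at most $K^{1+o(1)}$, with $\omega_K(f^*)\ge\omega$. Consider (1.1) with*

$$N=\lceil K^\alpha\rceil,\qquad r+1\le L\le K^{o(1)},\qquad 0\le\beta\le K^{-2},$$

*and any widths that are at least $N$. With probability tending to one as $K\to\infty$, the following hold.*

1. *If $\alpha>1/2$, every optimal network satisfies $d(f,f^*)\le K^{-(2\alpha-1)/3+o(1)}$.*
2. *If $\alpha<1/2$, every optimal network satisfies $d(f,f^*)\ge\omega-o(1)$.*

At most a fraction $N/K\to0$ of the cells contain a sample. Part 1 therefore says that the network places the peaks and valleys correctly in regions where it has no data. It is given neither the frequency nor the folds, and it is wide enough to fit any labels.

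### 3.2 The entropy of deep networks

Theorem 3.3 rests on the following result. Let $\mathcal F(L,B,\kappa)$ be the set of standard networks of depth $L$ and arbitrary widths such that

$$R(\theta)\le B,\qquad \operatorname{Lip}(f)\ge B/\kappa,\qquad f(0)=0.$$

The second condition asks for a steep slope at just one place.

**Theorem 3.4 (steep deep networks have shallow entropy).** *For every $\eta\in(0,1]$ there is $C_\eta$ such that, for all $a\in[-1,1)$, $L\ge2$, $\kappa\ge1$ and $0<\varepsilon\le B$,*

$$\mathcal H\big(\mathcal F(L,B,\kappa),\varepsilon\big)\le C_\eta\,\kappa^{C_\eta}\,L\left(\frac{LB}{\varepsilon}\right)^{1/2+\eta}.$$

The exponent $1/2$ is that of functions with bounded slope variation [1], and hence of two-layer networks. However, $V(f)$ can be as large as $2^LB$, so the classical estimate gives only $\sqrt{2^LB/\varepsilon}$. For $B=K$ and $L=\log_2K$, this is again the Nyquist rate. Theorem 3.4 removes the exponential dependence on depth.

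The proof is geometric. A steep slope forces most weight matrices to be close to rank one, and such layers contract areas. We cover the hidden states by thin curved tubes and follow these through the layers. Over $k$ layers, the complexity of the cover grows by at most $C^k$, while the areas shrink like $k^{-k/2}$. Thus $o(\log(1/\varepsilon))$ layers squeeze an entire ball, of any dimension, into the $\varepsilon$-neighborhood of about $\varepsilon^{-1/2}$ line segments. The network can then be encoded as a sequence of transitions between segments. Using area contraction to cover a set is inspired by Douady and Oesterlé [3], and cutting curves into pieces of nearly constant speed by Yomdin [17].

Networks without a steep slope are simple because their Lipschitz constant is small. Combining the two cases removes the slope assumption.

**Corollary 3.5.** *There is an absolute constant $c_0\in(0,1)$ such that, for $0<\varepsilon\le B$,*

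$$\mathcal H\big(\mathcal F(L,B,\infty),\varepsilon\big)\le CL^2(B/\varepsilon)^{1-c_0}.$$

In a learning problem, the data supply the steep slope. By the birthday paradox, once $N\gg\sqrt K$, two samples fall in the same cell with different labels. Every network that fits them has a slope of order $K$.

**Theorem 3.6 (every fit of low cost generalizes).** *Let $f^*:[0,1]\to[-1,1]$ be measurable, with $\omega_K(f^*)\ge\omega>0$. Fix $L\ge2$, $B\ge1$, $0<\varepsilon\le\omega/8$ and $\eta,\delta\in(0,1)$. Put $\kappa=\max\{1,4B/(\omega K)\}$. With probability at least*

$$1-\delta-\frac8\omega\Big(\frac K{N^2}+\frac2N\Big),$$

*every standard network of depth $L$ with $R(\theta)\le B$ and $\max_n|f(x_n)-f^*(x_n)|\le\varepsilon$ satisfies*

$$d(f,f^*)\le3\varepsilon+\frac{C_\eta\kappa^{C_\eta}L(LB/\varepsilon)^{1/2+\eta}+\ln(1/\delta)}N.$$

Theorem 3.6 does not require optimality. The square-root law therefore survives a factor $K^{o(1)}$ in the cost and uniformly small errors in the labels.

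### 3.3 Shallow networks and monotone activations

The next result shows what happens when samples, depth or reflections are missing.

**Theorem 3.7 (depth and reflections are necessary).** *Let $f^*:[0,1]\to[-1,1]$ be $B$-Lipschitz, with $B\ge2$. Take any $a\in[-1,1)$, $L\ge2$, $\beta\ge0$, and widths at least $N$. With probability at least $1-\delta$, every optimal standard network satisfies*

$$d(f,f^*)\ge\omega_K(f^*)-\frac{4N^2(1+\ln B)}{(1-a)\delta}\min\Big\{\frac1K,\frac{2\mu^{L-1}}{K^2}\Big\}.$$

Consider the targets of Theorem 3.3. For ReLU and other monotone activations, $\mu=1$, so learning fails for every $\alpha<1$ at every depth. This is a statistical counterpart of the depth saturation in [10]. For absolute value activation and $L\le\lambda\log_2K$ with $\lambda\le1$, learning fails whenever $\alpha<1-\lambda/2$. So constant depth needs $K^{1-o(1)}$ samples, and the exponent $1/2$ needs depth $(1-o(1))\log_2K$.

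## 4 Generalization of parallel networks and the Lasso model

A sum of mirror signals is naturally represented by a parallel network. Let $\mathcal P(L,B)$ be the uniform closure of the parallel networks of depth $L$ and cost at most $B$. Define $\mathcal P_{\rm narrow}(L,B)$ in the same way for deep narrow networks with absolute value activation. For a class $\mathcal P$, let

$$\operatorname{err}_N(\mathcal P)=\mathbb E\sup\big\{\|f-g\|_{L^1}: f,g\in\mathcal P,\ f(x_n)=g(x_n)\text{ for all }n\big\}.$$

This bounds the expected error of every interpolant in $\mathcal P$ for every target in $\mathcal P$.

**Theorem 4.1 (every target is learned faster than the Nyquist rate).** *There are absolute constants $C,c>0$ such that*

$$\operatorname{err}_N\big(\mathcal P(L,B)\big)\le\frac{CBL}{N^{1+c}},\qquad \operatorname{err}_N\big(\mathcal P_{\rm narrow}(L,B)\big)\le\frac{CB\sqrt{L\ln(LN)}}{N^{3/2}}.$$

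For all $B$-Lipschitz functions, the corresponding quantity has order $B/N$. The second bound applies to minimum-cost deep narrow interpolants, which are the networks described by the Lasso model of [19]. For example, at logarithmic depth they learn a sum of boundedly many triangle waves, of unit height and frequencies at most $K$, from $K^{2/3+o(1)}$ samples.

## 5 Application: Frequency-modulated signals

Consider tones whose phase is an unknown smooth function:

$$\mathcal C_K=\big\{\cos(2\pi Kg(x)):\ g\in C^2[0,1],\ 1\le g'\le3,\ |g''|\le1\big\}.$$

**Theorem 5.1 (deep networks attain the optimal exponent).**

1. *Every $f^*\in\mathcal C_K$ is a mirror signal of length $\lceil\log_2K\rceil+4$ and cost at most $44K$, and $\omega_K(f^*)\ge1/216$.*
2. *There is $c>0$ such that, if $N\le c\sqrt K$, every learning rule $\hat f$ has $\mathbb E\,d(\hat f,f^*)\ge1/40$ for some $f^*\in\mathcal C_K$.*

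By Theorem 3.3, weight decay at depth $\lceil\log_2K\rceil+5$ therefore matches, up to a factor $K^{o(1)}$, the sample complexity of the best estimator designed for $\mathcal C_K$.

## 6 Conclusion

Reflections give deep networks a prior that lets them predict oscillations they have never sampled. For mirror signals, this reduces the number of samples from about $K$ to about $\sqrt K$, and the conclusion holds for standard networks with ordinary weight decay at unlimited width.

Our results concern optimal and nearly optimal networks. They do not show that gradient descent finds these networks, and the constants $C_\eta$ are large. Label noise of constant size and the best exponent in Corollary 3.5 remain open.

## Appendix A. Definitions and preliminaries

Part (c) of the next lemma, for ReLU, is a form of the depth saturation in [10]. Part (d) is a classical adaptive partition argument [1]. We include proofs of both.

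**Lemma A.1.** *Let $\gamma=(\gamma_1,\dots,\gamma_m)$ be a polygonal curve.*

- *(a) $V$ is a seminorm, $\operatorname{Lip}(\gamma)\le V(\gamma)/2$, and $\big(\sum_iV(\gamma_i)^2\big)^{1/2}\le V(\gamma)$.*
- *(b) Restricting to a subinterval or passing to an interpolant increases neither $V$ nor $\operatorname{Lip}$.*
- *(c) $V(W\sigma(\gamma)+b)\le\mu\|W\|_FV(\gamma)$ for all $W,b$.*
- *(d) If the domain is $[0,1]$ and $\rho>0$, some interpolant with at most $1+\sqrt{V(\gamma)/\rho}$ pieces is uniformly within $\rho$ of $\gamma$.*

*Proof.* The number $V(\gamma)$ is the variation of the sequence $(0,v_1,\dots,v_q,0)$. Part (a) follows from the triangle and Minkowski inequalities.

We use two facts about sequences. Deleting entries cannot increase the variation. Inserting a convex combination of two neighbors between them does not change it. Restriction deletes velocities, and removing a knot replaces two neighboring velocities by a convex combination. This proves (b).

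For (c), first let $g$ be scalar, and add knots at its isolated zeros. Consider a maximal interval on which $g<0$. If $g$ vanishes at both ends, its slopes there start negative and end positive, so a zero can be inserted among them. Otherwise the interval reaches an end of the domain, and its slopes are adjacent to one of the two outer zeros. Deleting the original slopes of all such intervals leaves the slope sequence of $g_+=\max\{g,0\}$, up to repeated entries. Hence $V(g_+)\le V(g)$.

If $a\ge0$, then $\sigma(g)=ag+(1-a)g_+$. If $a<0$, then $\sigma(g)=g_++|a|(-g)_+$. In both cases $V(\sigma(g))\le\mu V(g)$. By Cauchy–Schwarz and (a),

$$V(W\sigma(\gamma)+b)\le\mu\sum_i\|W_{:,i}\|\,V(\gamma_i)\le\mu\|W\|_FV(\gamma).$$

For (d), let $\nu(I)$ be the sum of the norms of the velocity jumps in $I$. Starting from $s=0$, choose the next knot as the largest $t\le1$ with $(t-s)\,\nu((s,t))\le\rho$. On $[s,t]$ the velocity differs from its mean by at most $\nu((s,t))$, so the chord is within $\rho$ of $\gamma$. If $t<1$, maximality gives $(t-s)\,\nu((s,t])\ge\rho$. Summing square roots and applying Cauchy–Schwarz shows that there are at most $\sqrt{V(\gamma)/\rho}$ such intervals. ∎

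**Lemma A.2 (interpolating networks).** *Suppose all widths are at least $N$.*

- *(a) If $\ell$ is the polygonal function joining the data points, some interpolating network has $R(\theta)\le V(\ell)/(1-a)$.*
- *(b) If $\sigma(t)=|t|$ and $f^*$ is a mirror signal of cost $B$ and length at most $L-1$, some interpolating network has $R(\theta)\le B$.*

*Proof.* Let $g$ be polygonal, with knots $t_1<\dots<t_n$ and slopes $v_1,\dots,v_{n-1}$, and put $v_0=v_n=0$. Since $\sigma(t)=at+(1-a)t_+$ and the slope jumps sum to zero,

$$g(t)=\text{const}+\sum_{i=1}^nu_i\,\sigma(t-t_i),\qquad u_i=\frac{v_i-v_{i-1}}{1-a}.$$

This is one hidden layer with inner weights $w_i=\sqrt{|u_i|}$ and outer weights $w_i'=\operatorname{sign}(u_i)\sqrt{|u_i|}$. They satisfy $\|w\|\|w'\|=V(g)/(1-a)$. A single neuron with $\|w\|\|w'\|=1$ realizes the identity on a bounded set, and also a fold when $a=-1$.

When such layers are composed, each intermediate weight matrix is an outer product of inner and outer weights. The cost is therefore the product of the numbers $\|w\|\|w'\|$. For (a), use $g=\ell$. For (b), replace each $g_i$ that is not a fold by the polygonal function joining its values at the at most $N$ images of the samples, and use Lemma A.1(b). Pad with identity layers in both cases. ∎

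**Lemma A.3 (optimal networks).** *Suppose some network of cost at most $B$ interpolates the data. Then optimal networks exist, and each has cost at most $B$. If $B\ge1$, each also has residuals at most $\sqrt{\beta LB}$.*

*Proof.* Suppose a hidden pre-activation has the same strict sign on all samples. We can shift its bias until it vanishes on a sample, and compensate in the next layer. This changes neither the weights nor the fitted values. Thus a minimizing sequence can be taken to have bounded biases as well as bounded weights, and a minimizer exists.

After balancing its layers, the given interpolant has $\sum_l\|W_l\|_F^p\le LB^{p/L}$. An optimal network obeys the same inequality, so its cost is at most $B$ by AM–GM. Its sum of squared residuals is at most $2\beta LB^{p/L}/p$, which is at most $\beta LB$ when $B\ge1$. ∎

## Appendix B. Detailed results for Section 3.2

**Definition B.1 (tubes).** A *tube* consists of a polygonal curve $\gamma:[0,1]\to\mathbb R^m$, called its *core*, and a radius $\rho>0$. It covers the points within distance $\rho$ of $\gamma([0,1])$. Its *weight* and *area* are

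$$w=\sqrt{V(\gamma)}+\sqrt\rho,\qquad A=\rho\max\{\rho,\operatorname{Lip}(\gamma)\}.$$

In the next lemma, it is essential that the growth in weight depends on neither the dimension nor $\tau$.

**Lemma B.2 (one layer contracts area).** *Let $T(z)=W\sigma(z)+b$, where $\|W\|_F\le1$ and $\|W\|_F^2-\|W\|_{\rm op}^2\le\tau^2$ for some $\tau\in(0,1]$. Consider a tube of radius $\rho$, weight $w$ and area $A$, and let $0<\rho_0\le\rho$. Its image under $T$ is covered by finitely many tubes of radii at least $\rho_0$ and total weight at most $50w$. Each of them has radius exactly $\rho_0$ or area at most $50\tau A$.*

*Proof.* By the singular value decomposition, $W=uv^T+E$ with $\|u\|=1$, $\|v\|\le1$ and $\|E\|_F\le\tau$. Let $\gamma$ be the core. Write $V=V(\gamma)$ and $S=\max\{\rho,\operatorname{Lip}(\gamma)\}$, so that $A=\rho S$.

*Step 1: straightening.* By Lemma A.1(c), the curve $\big(v^T\sigma(\gamma),\ \tau^{-1}E\sigma(\gamma)\big)$ has slope variation at most $2\sqrt2V\le3V$. By Lemma A.1(d), it is within $\rho$ of an interpolant $(\phi,e/\tau)$ with

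$$q\le1+\sqrt{3V/\rho}$$

pieces. The curve $\lambda=u\phi+e+b$ interpolates $T\circ\gamma$ at the same knots. Therefore

$$V(\phi)\le2V,\qquad V(\lambda)\le2V,\qquad|\phi'|\le S,\qquad\|e'\|\le\tau S.$$

If $\|z-\gamma(t)\|\le\rho$, then with $s=v^T\sigma(z)$ we have

$$T(z)=us+e(t)+b+\zeta,\qquad|s-\phi(t)|\le2\rho,\qquad\|\zeta\|\le2\tau\rho. \tag{B.1}$$

*Step 2: cutting.* Group the $q$ pieces, from left to right, into intervals $I_1,\dots,I_M$ as follows. Let $p_j$ be the slope of $\phi$ on the first piece of $I_j$, and set

$$S_j=\max\{|p_j|,\tau S,\rho\}\le S.$$

Extend $I_j$ for as long as $|\phi'-p_j|\le S_j/2$. Then $M\le q$, and $\|\lambda'\|\le\frac52S_j$ on $I_j$. Since $|p_{j+1}-p_j|>S_j/2$,

$$\sum_{j<M}S_j\le2V(\phi)\le4V.$$

Cutting a curve at a point increases the total slope variation by at most twice the incoming speed. Hence

$$\sum_jV(\lambda|_{I_j})\le V(\lambda)+5\sum_{j<M}S_j\le22V.$$

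Let $\lambda_j$ be $\lambda|_{I_j}$, reparametrized affinely by $[0,1]$. Then $V(\lambda_j)=|I_j|\,V(\lambda|_{I_j})$, and Cauchy–Schwarz gives

$$\sum_j\sqrt{V(\lambda_j)}\le\sqrt{22V}\le5\sqrt V. \tag{B.2}$$

*Step 3: covering.* For each $j$, take three tubes of radius

$$\rho_j=6\rho\,\tau S/S_j\le6\rho.$$

The first has core $\lambda_j$. The other two have as cores the segments $\lambda(t')+[-4\rho,4\rho]u$, traversed at constant speed, where $t'$ is an endpoint of $I_j$.

We claim that these tubes cover every point (B.1) with $t\in I_j$. Note that $\|\zeta\|\le\rho_j/3$, and that for every $t'\in I_j$,

$$T(z)=\lambda(t')+\big(s-\phi(t')\big)u+\big(e(t)-e(t')\big)+\zeta.$$

There are three cases.

- Suppose $S_j=\tau S$. Then $\|T(z)-\lambda(t)\|\le4\rho<\rho_j$, so the first tube covers $T(z)$.
- Suppose $S_j=\rho$. Let $t'$ be the left endpoint of $I_j$. Then $|s-\phi(t')|\le2\rho+\frac32\rho$ and $\|e(t)-e(t')\|\le\tau S=\rho_j/6$. The tube at $t'$ covers $T(z)$.
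- Suppose $S_j=|p_j|$. Then $\phi$ is monotone on $I_j$, with $|\phi'|\ge S_j/2$. Choose $t'\in I_j$ so that $\phi(t')$ is nearest to $s$. The value $\phi(t')$ lies between $\phi(t)$ and $s$, so $|t-t'|\le4\rho/S_j$ and $\|e(t)-e(t')\|\le2\rho_j/3$. If $\phi(t')=s$, the first tube covers $T(z)$. Otherwise $t'$ is an endpoint and $|s-\phi(t')|\le2\rho$, so the tube at $t'$ covers it.

*Step 4: areas and weights.* The three cores have speed at most $8S_j$, and $\rho_j\le6S_j$. Each area is therefore at most $8S_j\rho_j=48\tau A$.

Now raise every radius smaller than $\rho_0$ to $\rho_0$. All radii remain at most $6\rho$, and each segment has slope variation $16\rho$. By (B.2), the total weight is at most

$$5\sqrt V+q\big(8\sqrt\rho+3\sqrt{6\rho}\big)\le5\sqrt V+16\big(\sqrt\rho+\sqrt{3V}\big)\le50w.\qquad∎$$

**Lemma B.3 (a block squeezes a ball onto curves).** *Let $F$ be a composition of $k$ layers as in Lemma B.2, with parameters $\tau_1,\dots,\tau_k$. Suppose $0<\rho_0\le1$ and $4\cdot50^k\prod_i\tau_i\le\rho_0^2$. Then the image under $F$ of any ball of radius $2$ is covered by tubes of radius $\rho_0$ and total weight at most $\sqrt2\cdot50^k$.*

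*Proof.* The ball is a tube with constant core, weight $\sqrt2$ and area $4$. At each layer $T$, apply Lemma B.2 to every tube of radius greater than $\rho_0$. Replace every tube $(\gamma,\rho_0)$ by $(T\circ\gamma,\rho_0)$. This covers its image because $T$ is $1$-Lipschitz, and it multiplies the weight by at most $\sqrt2$.

The total weight grows by at most a factor $50$ per layer. A final tube of radius greater than $\rho_0$ would have area greater than $\rho_0^2$. All its ancestors would also have radius greater than $\rho_0$, so its area would be at most $4\cdot50^k\prod_i\tau_i$. This is a contradiction. ∎

## Appendix C. Proofs of results in Section 3

We use the Johnson–Lindenstrauss lemma [8] in the following form. For any set of $M\ge2$ points in a Euclidean space, there is a linear map $\Pi$ into a space of dimension $O(\ln M)$ such that $\|z-z'\|\le\|\Pi z-\Pi z'\|\le2\|z-z'\|$ for all $z,z'$ in the set.

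**Proof of Theorem 3.4.** By scaling, assume $B=1$ and $\|W_l\|_F\le1$ for all $l$. We construct a short code from which $f$ can be recovered to within $\varepsilon$. Put $\rho_0=\varepsilon/(17L)$.

*Step 1: blocks.* Let $s_l=\|W_l\|_{\rm op}$. Since $\prod_ls_l\ge\operatorname{Lip}(f)\ge1/\kappa$, we have $\sum_l(1-s_l^2)\le2\ln\kappa$. The numbers

$$\tau_l=\min\Big\{1,\sqrt{1-s_l^2+1/L}\Big\}$$

are admissible in Lemma B.2, and $\sum_l\tau_l^2\le\Lambda:=1+2\ln\kappa$. By AM–GM, any $k$ of them have product at most $(\Lambda/k)^{k/2}$. Choose

$$k=\Big\lceil\max\Big\{2500\cdot71^{8/\eta}\Lambda,\ \tfrac\eta2\log_{71}(2/\rho_0)\Big\}\Big\rceil. \tag{C.1}$$

Then $50^k(\Lambda/k)^{k/2}\le71^{-4k/\eta}\le\rho_0^2/4$. So Lemma B.3 applies to any $k$ consecutive layers among $2,\dots,L$.

Let $J=\lfloor(L-1)/k\rfloor$ and write $f=F_J\circ\cdots\circ F_0$. The block $F_0$ consists of the first, affine layer and the next $k$ layers. The blocks $F_1,\dots,F_{J-1}$ have $k$ layers each, and $F_J$ contains the remaining layers, possibly none. If $J=0$, take $F_0=f$. Every block is $1$-Lipschitz and multiplies slope variation by at most $2^k$.

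Put $H_0(x)=x$ and $H_{j+1}=F_j\circ H_j$. Move the origin of each of these spaces to $H_j(0)$, which affects neither distances nor slope variations. Then $F_j(0)=0$ and $\|H_j(x)\|\le1$.

Let $D_j$ be the ball of radius $2$ about the origin in the domain of $F_j$. Set $X_0=[0,1]$ and $X_j=F_{j-1}(D_{j-1})$ for $1\le j\le J$. Each $X_j$ is covered by tubes of radius $\rho_0$ and total weight at most $\sqrt2\cdot50^k$. For $j\ge1$ this is Lemma B.3, and for $j=0$ we use the core $\gamma(t)=t$. Discard the tubes that miss $X_j$.

*Step 2: transitions.* For each core $\gamma$ at level $j$, the curve $(\gamma,F_j\circ\gamma)$ has slope variation at most $2^{k+1}V(\gamma)$. Approximate it to within $\rho_0$ by Lemma A.1(d). The number of resulting segments at level $j$ is at most

$$\sum_\gamma\Big(1+\sqrt{2^{k+1}V(\gamma)/\rho_0}\Big)\le2^{(k+1)/2}\rho_0^{-1/2}\cdot\sqrt2\cdot50^k\le n:=\big\lceil2\cdot71^k\rho_0^{-1/2}\big\rceil.$$

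Every core lies within $3+V(\gamma)\le3+2\cdot2500^k\le n^2$ of the origin. So both components of every point on these segments have norm at most $n^2$.

On each segment mark $2n^4+1$ equally spaced points $(z,z')$, including the endpoints. Call these *transitions*, with *source* $z$ and *destination* $z'$. Consecutive sources are at most $n^{-2}\le\rho_0$ apart. Therefore

$$\|z'-F_j(z)\|\le2\rho_0,\quad\text{and every point of }X_j\text{ is within }3\rho_0\text{ of a level-}j\text{ source.} \tag{C.2}$$

*Step 3: the code.* For $1\le j\le J$, apply the Johnson–Lindenstrauss lemma to the origin, the sources at level $j$, and the destinations at level $j-1$. This gives a linear map $\Pi_j$ into dimension $O(\ln n)$. Let $\Pi_0$ and $\Pi_{J+1}$ be the identity on $\mathbb R$.

For both endpoints $(z,z')$ of each segment at level $j$, record $\Pi_jz$ and $\Pi_{j+1}z'$, rounded to a fixed grid with Euclidean error at most $\rho_0$. These vectors have norm at most $2n^2$, so each segment takes $O(\ln^2n)$ bits. The whole code has $O(Ln\ln^2n)$ bits. By linearity, it determines the projected source and destination of every transition to within $\rho_0$. We call these the *recorded* values. The maps $\Pi_j$ are not stored.

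*Step 4: decoding.* Given $x$, set $w_0=x$. At level $j$, select the transition $(z_j,z_j')$ whose recorded source is nearest to $w_j$, breaking ties by index. Let $w_{j+1}$ be its recorded destination. The output $w_{J+1}$ depends only on $x$ and the code.

Put $z'_{-1}=x$. We prove by induction that

$$\|z'_{j-1}-H_j(x)\|\le16j\rho_0$$

and that, for $j\le J$, the point $z'_{j-1}$ is within $5\rho_0$ of a source at level $j$. Both statements hold for $j=0$.

Suppose they hold for some $j\le J$. Then some recorded source is within $10\rho_0+2\rho_0$ of $w_j$. The selected source therefore satisfies

$$\|z_j-z'_{j-1}\|\le\|\Pi_jz_j-\Pi_jz'_{j-1}\|\le14\rho_0.$$

Hence $\|z_j-H_j(x)\|\le(16j+14)\rho_0\le1$, and so $z_j\in D_j$. By (C.2), $\|z_j'-H_{j+1}(x)\|\le16(j+1)\rho_0$. If $j<J$, then $z_j'$ is within $2\rho_0$ of $F_j(z_j)\in X_{j+1}$, and thus within $5\rho_0$ of a source. This completes the induction.

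Since $J+1\le L$, we obtain $|w_{J+1}-f(x)|\le17L\rho_0=\varepsilon$ for all $x$. The entropy is therefore $O(Ln\ln^2n)$. Finally, (C.1) gives $n\le C_\eta\kappa^{C_\eta}\rho_0^{-(1+\eta)/2}$. The theorem follows because $n\ln^2n\le C_\eta n^{1+\eta/2}$ and $\frac{1+\eta}2(1+\frac\eta2)\le\frac12+\eta$. ∎

**Proof of Corollary 3.5.** Take $B=1$, $c_0=1/(4+4C_{1/4})$ and $\kappa=\varepsilon^{-c_0}$. By Theorem 3.4 with $\eta=1/4$, the networks with $\operatorname{Lip}(f)\ge1/\kappa$ have entropy at most

$$CL^2\varepsilon^{-3/4-c_0C_{1/4}}=CL^2\varepsilon^{c_0-1}.$$

The $M$-Lipschitz functions on $[0,1]$ that vanish at $0$ have entropy $O(1+M/\varepsilon)$ [9]. With $M=\varepsilon^{c_0}$, this covers the remaining networks. ∎

**Proof of Theorem 3.6.** Call a pair of samples *steep* if they lie in the same cell and their labels differ by at least $\omega/2$. Let $q$ be the probability that a given pair is steep. Constants are affine, so Definition 3.2 gives

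$$\frac\omega K\le\sum_{\text{cells }I}\int_I\int_I\min\{1,|f^*(x)-f^*(x')|\}\,dx\,dx'\le\frac\omega{2K}+q.$$

Thus the number $Y$ of steep pairs has $\mathbb EY\ge\omega N^2/(8K)$. Disjoint pairs are independent, and two pairs that share one sample are both steep with probability at most $q/K$. Hence $\operatorname{Var}Y\le(1+2N/K)\,\mathbb EY$. By Chebyshev's inequality,

$$\mathbb P(Y=0)\le\frac8\omega\Big(\frac K{N^2}+\frac2N\Big).$$

If $Y>0$, every network in the statement has $\operatorname{Lip}(f)\ge\omega K/4\ge B/\kappa$ and $|f(0)|\le3B$. By Theorem 3.4, the networks of cost at most $B$ with these two properties have an $\varepsilon$-cover $\mathcal G$, independent of the samples, with

$$\ln|\mathcal G|\le C_\eta\kappa^{C_\eta}L(LB/\varepsilon)^{1/2+\eta}.$$

Let $u=(\ln|\mathcal G|+\ln(1/\delta))/N$. By a union bound, with probability at least $1-\delta$, every set $\{|g-f^*|>2\varepsilon\}$ with $g\in\mathcal G$ and measure greater than $u$ contains a sample.

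Now let $g\in\mathcal G$ be within $\varepsilon$ of $f$. Its set contains no sample, so it has measure at most $u$. Outside this set, $|f-f^*|\le3\varepsilon$. Hence $d(f,f^*)\le3\varepsilon+u$. ∎

**Proof of Theorem 3.7.** Each gap $\Delta$ between consecutive samples has density $N(1-t)^{N-1}\le N$. On that gap, the slope of the data interpolant $\ell$ is at most $\min\{B,2/\Delta\}$ in absolute value. Hence

$$\mathbb EV(\ell)\le2N^2\int_0^1\min\{B,2/t\}\,dt\le4N^2(1+\ln B).$$

By Markov's inequality and Lemmas A.2(a) and A.3, with probability at least $1-\delta$, every optimal network has

$$R(\theta)\le\frac{4N^2(1+\ln B)}{(1-a)\delta}.$$

We have $\operatorname{Lip}(f)\le R(\theta)$, and Lemma A.1(c) gives $V(f)\le2\mu^{L-1}R(\theta)$. In $L^1$, the function $f$ is within $\operatorname{Lip}(f)/K$ of a function that is constant on each cell. By the chord estimate in the proof of Lemma A.1(d), it is also within $V(f)/K^2$ of its interpolant at the cell endpoints. Both approximations are affine on each cell, so the triangle inequality for $d$ gives the result. ∎

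**Proof of Theorem 3.3.** Let $B=K^{1+o(1)}$ bound the cost of $f^*$. Part 2 follows from Theorem 3.7 with $\delta=1/\ln K$.

For part 1, Lemmas A.2(b) and A.3 show that every optimal network has cost at most $B$ and residuals at most $K^{-1/2+o(1)}$. Apply Theorem 3.6 with $\varepsilon=K^{-(2\alpha-1)/3}$ and $\delta=1/K$. The failure probability tends to zero, and $\kappa=K^{o(1)}$. For each fixed $\eta$, the error is at most

$$3\varepsilon+K^{-\alpha+o(1)}(K/\varepsilon)^{1/2+\eta}\le K^{-(2\alpha-1)/3+2\eta+o(1)}.$$

Letting $\eta\to0$ sufficiently slowly proves the claim. ∎

## Appendix D. Proofs of results in Sections 4 and 5

For $A\subset\mathbb R^n$, let $\operatorname{Rad}(A)=\mathbb E\sup_{v\in A}\frac1n\sum_is_iv_i$, where the $s_i$ are independent uniform signs. We use three standard facts [14, Chapter 26].

- The expected supremum, over a function class, of the true mean minus the empirical mean is at most twice the expected $\operatorname{Rad}$ of its sample values.
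- Applying a $1$-Lipschitz function to each coordinate does not increase $\operatorname{Rad}$.
- For finite $A$, $\operatorname{Rad}(A)\le\max_{v\in A}\|v\|\sqrt{2\ln|A|}/n$.

**Proof of Theorem 4.1.** Let $\mathcal U$ be the class of admissible units of cost at most one that vanish at $0$. It is symmetric, and its members are $1$-Lipschitz. If $f,g$ are as in the definition of $\operatorname{err}_N$, then $h=f-g$ vanishes on the samples, and $h-h(0)\in2B\,\overline{\operatorname{conv}}\,\mathcal U$.

Let $n=\lfloor N/2\rfloor$. Let $\pi(x)$ be the nearest of the first $n$ samples to $x$, and call the next $n$ samples $x_1',\dots,x_n'$. Put $\nabla\phi(x)=\phi(x)-\phi(\pi(x))$. Since $h$ vanishes on both sets of samples,

$$\|h\|_{L^1}=\int_0^1|\nabla h|-\frac1n\sum_i|\nabla h(x_i')|.$$

Condition on the first $n$ samples. The first two facts bound the expected supremum of the right side by

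$$4B\,\mathbb E\operatorname{Rad}\big\{(\nabla\phi(x_i'))_i:\phi\in\mathcal U\big\}.$$

For $\phi\in\mathcal U$, we have $|\nabla\phi(x)|\le|x-\pi(x)|$. Also $\mathbb P(|x-\pi(x)|>t)\le(1-t)^n$, so $\mathbb E|x-\pi(x)|^2\le2/n^2$. If $\mathcal U$ has an $\varepsilon$-cover with $e^H$ centers in $\mathcal U$, the third fact and Jensen's inequality give

$$\operatorname{err}_N\le8B\big(\varepsilon+\sqrt H\,n^{-3/2}\big). \tag{D.1}$$

For arbitrary widths, Corollary 3.5 gives $H\le CL^2\varepsilon^{c_0-1}$. Taking $\varepsilon=N^{-3/(3-c_0)}$ in (D.1) proves the first bound.

In the narrow case, every member of $\mathcal U$ has the form $u(\psi-\psi(0))$, where $|u|\le1$ and $\psi$ is a composition of $L-1$ folds. A fold point outside the current range can be moved to the nearest endpoint of that range. This changes its output by a constant, which the next layer absorbs. So all ranges and fold points can be taken in $[0,1]$. Rounding $u$ and the fold points to within $\varepsilon/(2L)$ gives $H\le CL\ln(L/\varepsilon)$. Taking $\varepsilon=N^{-2}$ proves the second bound. ∎

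**Proof of Theorem 5.1.** For part 1 we use the folding construction of cosines, as in [4]. Let $q=\lceil\log_2K\rceil+2$. The range of $g$ lies in an interval of length $2^q/K$ whose endpoints are multiples of $1/K$. Folding repeatedly at the midpoint maps this interval to $[0,1/K]$ in $q$ steps. Every fold point is a multiple of $1/K$, so every fold preserves the value of $\cos(2\pi Kt)$.

Thus $f^*$ is the composition of $g$, these $q$ folds, and $G(t)=\cos(2\pi Kt)$ on $[0,1/K]$. Since $V(g)\le7$ and $V(G)\le8\pi K$, the cost is at most $14\pi K\le44K$.

On each cell, the phase $\varphi=Kg$ increases by at least $1$. Its range therefore contains $[\varphi_0-\frac14,\varphi_0+\frac14]$ for some $\varphi_0\in\frac12\mathbb Z$. By symmetry, suppose that $\cos(2\pi\varphi_0)=1$. Then $f^*>5/6$ where $|\varphi-\varphi_0|\le1/12$, and $f^*\le1/2$ on the two intervals where $1/6\le|\varphi-\varphi_0|\le1/4$.

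An affine function is monotone, so it differs from $f^*$ by at least $1/6$ throughout one of these three intervals. Each has length at least $1/(36K)$, because $\varphi'\le3K$. Summing over the cells gives $\omega_K(f^*)\ge1/216$.

For part 2, fix a smooth function $\psi$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Let $M=\lfloor c_1\sqrt K\rfloor$. For independent uniform bits $s_j\in\{0,1\}$, put

$$g(x)=2x+\frac1{2K}\sum_{j=0}^{M-1}s_j\,\psi(Mx-j).$$

If the absolute constant $c_1\le1$ is small enough, then $f^*=\cos(2\pi Kg)$ belongs to $\mathcal C_K$. On the middle third of $[j/M,(j+1)/M]$, it equals $(-1)^{s_j}\cos(4\pi Kx)$.

If $N\le M/2$, at least half of these $M$ intervals contain no sample. Given the data, their bits are still uniform. At a point $x$ in the middle third of such an interval, any prediction has expected truncated error at least $|\cos(4\pi Kx)|/2$.

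Each middle third is longer than a period of $|\cos(4\pi Kx)|$, so the mean of this function there is at least $1/\pi$. The expected error is therefore at least

$$\frac12\cdot\frac13\cdot\frac1{2\pi}>\frac1{40}.$$

Some choice of the bits attains this bound. ∎
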